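# Chasing Accuracy: Tight Worst-Case Bounds for Best Responses in Symmetric Accuracy Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accuracy market, $n$ providers choose classifiers and compete for users who value correct predictions. We determine, up to constant factors, how close $r$ rounds of round-robin best responses are guaranteed to bring a large market to equilibrium. Providers share one arbitrary model class and one user distribution, and the initial state is arbitrary. We measure a provider's regret in units of the equal share $1/n$, and consider the largest regret at the best state visited.

When users choose by a logit rule with fixed positive noise, the worst case is $\Theta(1/\log\min\{n,r\})$. Sufficiently large markets therefore reach regret $\varepsilon$ in a number of rounds that is independent of the class, the distribution and $n$, but exponential in $1/\varepsilon$. When users are noiseless, the worst case is $\Theta(\log n)$ for every $r$. Welfare can then remain $O(1/\log n)$ for any prescribed number of rounds, although every pure equilibrium has welfare $1-O(1/\log n)$. The lower bounds use specially constructed finite classes, and every best response in them is unique.

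## 1. Introduction

A provider of predictions gains most from the users on whom its competitors fail. Each model update therefore changes the learning problem of every other provider. Einav and Rosenfeld (2025) call this setting an *accuracy market*, and ask which equilibria it reaches and what happens along the way. They prove that two providers with threshold classifiers settle in one round. In experiments with up to six providers and richer classes, they observe near-convergence within two rounds and rising welfare.

How much of this behavior does the market itself guarantee? The game has a potential, so finite markets eventually settle and most rounds of a long run bring small gains. But small gains do not imply proximity to equilibrium. A provider may be almost indifferent between two very different classifiers, and its switch may leave others with a strong reason to move. We determine the worst-case size of this effect for providers who share a model class and a distribution, starting from an arbitrary state.

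For **providers**, we give a guarantee that holds for every shared class when users choose with logit noise. After most of the first $r$ rounds, no provider can improve its share by more than an $O(1/\log\min\{n,r\})$ fraction of $1/n$. Providers need no step size, improvement threshold or random schedule. The order may change between rounds, and responses may be approximate.

For the **market**, we show that this rate is exact in both parameters. Reaching regret $\varepsilon$ can take $\exp(\Omega(1/\varepsilon))$ rounds, however many providers there are. With randomly drawn movers, average regret instead decays as $O(1/r)$. With provider-specific classes, it need not decay at all.

For **users**, we show that noiseless choice, which is the original model, removes the guarantee. Identical providers can keep making strict improvements while almost all users go unserved, in a market whose pure equilibria serve almost everyone.

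These are worst-case results. They do not contradict the experiments above, which use standard classes and start from an accuracy-maximizing classifier.

## 2. Related work

Ben-Porat and Tennenholtz (2017, 2019) introduced competition over accurate predictions. They bound by $O(\log n/\epsilon)$ the number of moves that each gain at least $\epsilon$. Their dynamics forbid smaller improvements, whereas we study the unrestricted dynamics of Einav and Rosenfeld (2025). Our logit users are those of Jagadeesan et al. (2023), who study welfare at equilibrium.

With noiseless users, the game is a market sharing game (Goemans et al., 2006). Mirrokni and Vetta (2004) show that one round secures an $\Omega(1/\log n)$ fraction of optimal welfare, and that this is almost tight for one round. We show that no number of further rounds improves the order of this guarantee, even with identical players.

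In congestion games (Rosenthal, 1973), exact convergence can take exponentially long (Fabrikant et al., 2004). Positive results either impose an improvement threshold (Chien and Sinclair, 2011; Awerbuch et al., 2008) or concern social cost. For example, with linear costs, $O(\log\log n)$ rounds give a constant-factor approximation (Fanelli et al., 2012). Our upper bound controls every player's regret without a threshold, and extends to symmetric congestion games with Lipschitz costs (Appendix B).

The idea that nearly neutral moves can keep cyclic optimization from settling goes back to Powell (1973). The logarithm in our logit bounds is akin to that of triangular truncation (Kwapień and Pełczyński, 1970), which also appears in the analysis of successive over-relaxation (Oswald, 1994). Our proofs do not rely on these results.

## 3. Setup

Users $(x,y)$ are drawn from a distribution $p$. Each of $n\ge3$ providers chooses a classifier $h_i$ from a common class $\mathcal H$. Write $a_h=\mathbb 1\{h(x)=y\}$, and let $K=\sum_i a_{h_i}$ count the providers that are correct on a user. For a noise parameter $\beta\ge0$, the market share of provider $i$ is

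$$\mu_i=\mu(h_i\mid h_{-i})=\mathbb E_p\left[\frac{\beta+a_{h_i}}{n\beta+K}\right],\qquad 0/0:=0 .$$

At $\beta=0$, users are *noiseless* and choose uniformly among the correct providers. This is the model of Einav and Rosenfeld. For $\beta>0$, users follow the *logit* rule with inverse temperature $\log(1+1/\beta)$. Welfare is $W=\mathbb P[K\ge1]$.

Logarithms are natural and $H_k=\sum_{j\le k}1/j$. The constants $c,C,n_0$, and those in asymptotic notation, depend only on $\beta$.

**Weights and potential.** Let $\kappa=K-a_{h_i}$ count the correct competitors of provider $i$. Subtracting the share obtained when wrong from the share obtained when right gives

$$\mu(h\mid h_{-i})=\text{const}+\mathbb E[a_h\,w(\kappa)],\qquad w(\kappa)=\frac{n\beta+\kappa-\beta}{(n\beta+\kappa)(n\beta+\kappa+1)}.\tag{1}$$

The constant does not depend on $h$, and for $\beta=0$ we read $w(\kappa)=1/(1+\kappa)$. The sequence $w(0),w(1),\dots$ is positive and strictly decreasing. A move changes Rosenthal's potential $\Phi=\mathbb E\sum_{k<K}w(k)$ by exactly the mover's gain. For $\beta>0$,

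$$0\le\Phi\le\frac1\beta,\qquad 0\le\frac1{\beta+\kappa/n}-n\,w(\kappa)\le\frac{1+\beta}{\beta^2n}.\tag{2}$$

**Regret.** Shares average at most $1/n$, so we measure incentives on that scale:

$$R_i=n\Big(\sup_{h\in\mathcal H}\mu(h\mid h_{-i})-\mu_i\Big),\qquad R=\max_iR_i .$$

A state is a pure Nash equilibrium (PNE) exactly when $R=0$.

**Dynamics.** In a *round*, each provider moves once. A *$\xi$-best response* is a classifier whose share is within $\xi/n$ of the supremum. A *round-robin run* uses exact best responses in a fixed order. Our object of study is

$$\varepsilon_\beta(n,r)=\sup\ \min_{1\le t\le rn}R(\text{state after step }t).$$

The supremum ranges over all distributions, classes, initial states and round-robin runs of $r$ rounds.

## 4. Analysis

Our main result determines this quantity at every fixed noise level. All proofs are in Appendix A.

**Theorem 1.** *Fix $\beta\ge0$. For all $n\ge n_0$ and $r\ge2$,*

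$$\varepsilon_\beta(n,r)=\begin{cases}\Theta(\log n)&\text{if }\beta=0,\\[2pt] \Theta\big(1/\log\min\{n,r\}\big)&\text{if }\beta>0.\end{cases}$$

It follows from Theorems 2, 3 and 4 below. We call a run *strict* if at every step the best response is unique and differs from the mover's current classifier. A market is *finite* if its class and the support of $p$ are finite.

### 4.1 Warmup: noiseless users

**Theorem 2.** *Let $\beta=0$.*

*(a) Every round of exact best responses contains a step after which $R\le2H_n$. The round ends with at least a $1/(2H_n+1)$ fraction of the optimal welfare.*

*(b) For all $n\ge n_0$ and $r\ge1$, some finite market has a strict round-robin run of $r$ rounds in which, after every step, at least half of the providers have $R_i=\Omega(\log n)$.*

*(c) For the same $n$ and $r$, some finite market has a strict round-robin run of $r$ rounds with $W=O(1/\log n)$ throughout, while all its PNEs have $W=1-O(1/\log n)$.*

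The welfare bound in (a) is due to Mirrokni and Vetta (2004), and is included for comparison. In the lower bounds, each mover collects users who have just been abandoned. This earns it about $\log n$ times the average share, which later movers then erode. In (c), this temporary reward keeps all providers away from a much larger unserved population.

### 4.2 Logit users: a guarantee for every shared class

**Theorem 3.** *Let $\beta>0$, $r\ge2$ and $0\le\xi\le1/2$, and put $\delta=\max\{1/n,1/r,\xi\}$. Consider any $r$ rounds of $\xi$-best responses, from any initial state and with any order in each round. All but at most $\sqrt\delta\,r$ of these rounds end in a state with*

$$R\le\frac{C}{\log(1/\delta)} .$$

The error $\xi$ may come from inexact optimization or from estimating shares on a private sample. A standard convexity argument identifies what the market approaches. Let $q^*$ be the unique maximizer of $\mathbb E\log(\beta+q)$ over the closed convex hull of $\{a_h:h\in\mathcal H\}$ in $L^2(p)$.

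**Corollary 1.** *In the states guaranteed by Theorem 3, both $\max_i|n\mu_i-1|$ and $\|K/n-q^*\|_{L^2(p)}^2$ are $O(1/\log(1/\delta))$.*

Thus shares become nearly equal. Also, since $K/n$ is the fraction of providers that predict the true label, the market approaches a smoothed maximum-likelihood mixture of $\mathcal H$.

### 4.3 Logit users: the guarantee is tight

**Theorem 4.** *Let $\beta>0$. For all $n\ge n_0$ and $r\ge2$, some finite market has a strict round-robin run of $r$ rounds in which, after every step, at least a third of the providers have*

$$R_i\ge\frac{c}{\log\min\{n,r\}} .$$

For small $\varepsilon$ and $n\ge e^{C/\varepsilon}$, the worst-case number of rounds needed to reach $R\le\varepsilon$ is therefore $e^{\Theta(1/\varepsilon)}$. For $n_0\le n<e^{c/\varepsilon}$, no number of rounds works for all markets.

The shared class and the schedule both matter:

**Proposition 1.** *Let $\beta>0$.*

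*(a) If providers may have different classes, then for all $n\ge n_0$ and $r\ge1$ there is a round-robin run of $r$ rounds with $R\ge c$ after every step.*

*(b) If movers are drawn independently and uniformly and respond exactly, then the expected regret, averaged over providers and over the first $rn$ states, is at most $1/(\beta r)$.*

## 5. Method

**Bounding the drift within a round.** A provider responds well when it moves, so its regret at the end of the round comes from later changes in the weights. Because the class is shared, a later mover could have adopted a classifier discarded earlier. Likewise, the earlier mover could have adopted the later choice. Adding these two comparisons gives hypothesis (4) below, in which $a$ is the adopted classifier, $o$ the discarded one, and $b$ a negative multiple of the weights.

**Lemma 1.** *Let $a,o$ be step functions from $[0,1]$ to the unit ball of a Euclidean space of any dimension, and let $q(t)=q(0)+\int_0^t(a-o)$. Suppose that a path $b$ and a function $g\ge0$ satisfy, for all $s<t$,*

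$$\|b(t)-b(s)\|^2\le\langle q(t)-q(s),\,b(t)-b(s)\rangle,\tag{3}$$

$$\langle a(t)-o(s),\,b(t)-b(s)\rangle\le g(s).\tag{4}$$

*If $\int_0^1g\le\Gamma$ for some $\Gamma\in(0,1)$, then $\|b(t)-b(s)\|\le72/\log(1/\Gamma)$ for all $s,t$.*

**Scripted runs.** The lower bounds use classifiers $h_s$ indexed by $I=\{1-n,\dots,rn\}$. The initial state is $(h_{1-n},\dots,h_0)$. At step $t$, the script asks the holder of $h_{t-n}$ to adopt $h_t$. Its competitors then hold the indices in the *window* $\{t-n+1,\dots,t-1\}$.

We describe a user by a weight and by the set of classifiers that are correct on it. Any finite list of such users is realizable with binary labels, by giving each user its own feature value. Normalizing the weights gives $p$.

**Lemma 2.** *Let $\beta\ge0$. Suppose that at every step $t$ of the scripted run in a finite market, $h_t$ is a best response, and every best response is some $h_s$ with $s\equiv t\pmod n$. Then adding users of arbitrarily small total weight makes the run strict.*

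For Theorem 4, we combine groups of users whose coverage oscillates at different frequencies. The slowest oscillation creates the regret. The faster ones discourage movers from running ahead of the script, and their harmonic amplitudes produce the logarithm.

## 6. Discussion

For providers with a shared class, noise in user choice decides whether best responses carry a general convergence guarantee. With fixed positive noise, worst-case regret vanishes as $n$ and $r$ grow, although only logarithmically. Without noise, it grows with $n$.

Our lower bounds choose the class and the initial state adversarially, and the market may depend on $r$. They also rely on providers accepting very small gains. Whether similar behavior arises for linear classifiers, or when all providers start from the same accuracy-maximizing model, remains open.

## Appendix A. Proofs

### Lemma 1 (Drift within a round)

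By (3), $\|b(t)-b(s)\|\le\|q(t)-q(s)\|\le2|t-s|$. We may therefore assume $L:=\frac12\log(1/\Gamma)\ge1$. Extend $a,o$ by zero outside $[0,1]$, and extend $q,b$ by their endpoint values. Put

$$v=q'=a-o,\qquad u=b',\qquad m=(a+o)/2 .$$

These functions are supported on $[0,1]$, with $\|u\|_{L^2}\le2$ and $\|m\|_{L^2}\le1$. Write $\Delta_\tau f(t)=f(t+\tau)-f(t)$. Hats denote the unitary Fourier transform.

**Step 1: one time scale.** For every $\tau>0$,

$$\int_{\mathbb R}\langle a(t+\tau)-o(t),\,\Delta_\tau b(t)\rangle\,dt\le\Gamma+8\tau^2 .$$

Indeed, (4) applies when $t$ and $t+\tau$ both lie in $[0,1]$. The other $t$ with $\Delta_\tau b(t)\ne0$ have measure at most $2\tau$, and there the integrand is at most $4\tau$.

We have $a(t+\tau)-o(t)=\frac12(v(t+\tau)+v(t))+\Delta_\tau m(t)$ and $\widehat{\Delta_\tau b}=\hat u\,(e^{i\omega\tau}-1)/(i\omega)$. Plancherel's identity gives

$$\int\frac{\sin\omega\tau}{\omega}\operatorname{Re}\langle\hat v,\hat u\rangle\,d\omega\le\int\frac{2(1-\cos\omega\tau)}{|\omega|}\|\hat m\|\|\hat u\|\,d\omega+\Gamma+8\tau^2.\tag{5}$$

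Integrating (3) over pairs of times at distance $\tau$ similarly gives

$$\int\frac{1-\cos\omega\tau}{\omega^2}\|\hat u\|^2d\omega\le\int\frac{1-\cos\omega\tau}{\omega^2}\operatorname{Re}\langle\hat v,\hat u\rangle\,d\omega.\tag{6}$$

Fix $\rho>0$. Integrate (5) against $\rho^2e^{-\rho\tau}d\tau$ and (6) against $\rho^3e^{-\rho\tau}d\tau$ over $\tau>0$. In both, the coefficient of $\operatorname{Re}\langle\hat v,\hat u\rangle$ becomes $\rho^2/(\rho^2+\omega^2)$. Hence

$$\int\frac{\rho^2}{\rho^2+\omega^2}\|\hat u\|^2d\omega\le\int\frac{2\rho|\omega|}{\rho^2+\omega^2}\|\hat m\|\|\hat u\|\,d\omega+\Gamma\rho+\frac{16}\rho.\tag{7}$$

**Step 2: combining scales.** Set $\rho=e^{2L-x}$ and integrate (7) against $x\,dx$ over $[0,L]$. The last two terms contribute at most $1+8L^2e^{-L}\le6$. With $z=2L-\log|\omega|$, we obtain

$$\int A\|\hat u\|^2d\omega\le\int B\|\hat m\|\|\hat u\|\,d\omega+6,$$

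where

$$A=\int_0^L\frac{x\,dx}{1+e^{2(x-z)}},\qquad B=\int_0^L\frac{x\,dx}{\cosh(x-z)} .$$

We claim that $B^2\le256A$.

- If $z\le1$, then $B\le\int_0^\infty2xe^{z-x}dx=2e^z$. Restricting the integral for $A$ to $[0,1]$ gives $A\ge e^{2z-2}/4$.
- If $z\ge1$, put $\zeta=\min\{z,L\}\ge1$. Then $A\ge\zeta^2/4$. Since $x\le\zeta+|x-z|$ on $[0,L]$, also $B\le\int_{\mathbb R}2(\zeta+|x|)e^{-|x|}dx\le8\zeta$.

This proves the claim. It implies $B\|\hat m\|\|\hat u\|\le\frac12A\|\hat u\|^2+128\|\hat m\|^2$, and so $\int A\|\hat u\|^2\le268$. For $|\omega|\le e^L$ we have $z\ge L$ and $A\ge L^2/4$. Therefore

$$\int_{|\omega|\le e^L}\|\hat u\|^2d\omega\le\frac{1072}{L^2}.$$

**Step 3: returning to time.** Let $\chi$ be the indicator of $[s,t]\subseteq[0,1]$, so that $b(t)-b(s)=\int u\chi$. We have $\|\chi\|_{L^2}\le1$ and $|\hat\chi|^2\le2/(\pi\omega^2)$. Apply Plancherel, and then Cauchy–Schwarz separately on $|\omega|\le e^L$ and $|\omega|>e^L$:

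$$\|b(t)-b(s)\|\le\frac{33}L+3e^{-L/2}\le\frac{36}L.\qquad\square$$

### Lemma 2 (Removing ties)

For each pair $s,s'\in I$ with $|s-s'|>n$, add a user of weight 1 on whom exactly $h_s$ and $h_{s'}$ are correct. For each $s$, add a user on whom only $h_s$ is correct. Choose its weight so that the new users of $h_s$ have total weight $D+\epsilon s$, where $\epsilon>0$ and $D$ is large.

Consider step $t$ and an index $s\equiv t\pmod n$, which lies outside the window. The new users contribute

$$w(0)(D+\epsilon s)-\big(w(0)-w(1)\big)N_t(s)$$

to its score in (1), where $N_t(s)$ counts the window indices at distance more than $n$ from $s$. This count is zero for $s\in\{t,t-n\}$. For every other $s\equiv t$ it is positive, as the index $t-1$ shows.

For small $\epsilon$, the new users thus favor $h_t$ strictly over all other original best responses. Scaling their weights down preserves the finitely many strict preferences of the original market. $\square$

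### Theorem 2 (Noiseless users)

**(a)** Let $g_t$ be the share of the mover just after step $t$. Let $W_0,W_1$ be the welfare at the start and end of the round. The $j$-th mover of the round to be correct on a user receives at most $1/j$ of that user. Hence $\sum_tg_t\le H_nW_1$, and some step has $ng_t\le H_n$.

If this mover has $\kappa$ correct competitors on a user, then after its move every provider has at least $\max\{0,\kappa-1\}$. So all providers face weights at most twice those of the mover. Since the class is shared, $R\le2ng_t\le2H_n$.

A user who is unserved at both ends of the round is unserved throughout. Each mover could have adopted its classifier from any comparison state. The optimal welfare is therefore at most $W_0+W_1+\sum_tg_t$. Finally, $W\le\Phi\le H_nW$ and $\Phi$ does not decrease, so $W_0\le H_nW_1$.

**(b)** Let $J=\lfloor\sqrt n/2\rfloor$ and

$$S=\{k^2:1\le k\le J\}\cup\{n-k^2:1\le k\le J\}.$$

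For each $u\in\mathbb Z_{2n}$, create a user of weight 1 on whom $h_s$ is correct exactly when $s-u\in S$ modulo $2n$.

Let $\|v\|$ denote distance to zero in $\mathbb Z_{2n}$. We have $S\subset(0,n)$ and $S=n-S$. It follows that at step $t$, exactly $|S\cap(0,\|t-u\|)|$ window classifiers are correct on user $u$. These users therefore pay the classifier $h_{t+\ell}$ the amount

$$F(\ell)=\sum_{\sigma\in S}\frac1{1+|S\cap(0,\|\sigma-\ell\|)|}.$$

Here $F(0)=H_{2J}$, $F(n-\ell)=F(\ell)$, and $F$ has period $2n$.

We claim that $F(\ell)\le H_J+6$ for all $\ell$. By symmetry, assume $|\ell|\le n/2$. A term with $\|\sigma-\ell\|=D$ has denominator at least $\min\{\sqrt D,J\}$. The points $\sigma=n-k^2$ have $D\ge n/4\ge J^2$, so together they contribute at most 1. The points $\sigma=k^2$ contribute at most

$$1+\sum_{k\le J}\min\{1,|k^2-\ell|^{-1/2}\}.$$

Put $x=\sqrt{\max\{\ell,0\}}$. For $k\ge x$ we have $|k^2-\ell|\ge(k-x)^2$, so these terms sum to at most $1+H_J$. For $k<x$ we have $|k^2-\ell|\ge x(x-k)$, so these sum to at most $1+\sum_{1\le j\le x}(jx)^{-1/2}\le3$. This proves the claim.

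Next, for each residue $i$ modulo $n$, add a user of weight 14 on whom $h_s$ is correct exactly when $s\equiv i$. At step $t$, these users pay 14 if $s\equiv t\pmod n$, and 7 otherwise. With $G=H_{2J}+14$, every $s\equiv t$ earns exactly $G$, and every other $s$ earns at most $G-1$.

The total weight is $16n$, so in any state at least half of the providers earn at most 32. After step $t$, any provider can earn at least $G/2$ by copying $h_t$. Thus half of the providers have $R_i\ge G/32-2=\Omega(\log n)$. Lemma 2 makes the run strict while changing regrets by an arbitrarily small amount.

**(c)** Before applying Lemma 2, add $n$ further classifiers, each correct only on its own new user of weight $G-1$. The scripted classifiers are wrong on these users. No new classifier is ever a best response during the run. Apply Lemma 2 with added weight at most 1.

The run serves weight at most $16n+1$, out of a total between $(G+15)n$ and $(G+15)n+1$. In a PNE, either all new classifiers are in use, or every provider earns at least $G-1$, since it could adopt an unused one. In both cases the served weight is at least $(G-1)n$. $\square$

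### Theorem 3 (Upper bound for logit users)

Inner products are in $L^2(p)$. By (1) and (2), for any function $q\ge0$ with $|q-\kappa/n|\le1/n$,

$$n\big(\mu(h\mid h_{-i})-\mu(h'\mid h_{-i})\big)=\Big\langle a_h-a_{h'},\frac1{\beta+q}\Big\rangle+O(1/n).\tag{8}$$

Fix a round, and divide $[0,1]$ into $n$ equal intervals, one for each move. On each interval, let $a(t)$ and $o(t)$ be the correctness indicators of the mover's new and old classifiers. Let $\gamma(t)\ge-\xi$ be $n$ times its gain. Then $\int_0^1\gamma$ equals the change $\Delta\Phi$ over the round.

Let $q(0)$ be the initial value of $K/n$, and set

$$q(t)=q(0)+\int_0^t(a-o),\qquad b(t)=-\frac{\beta^2}{\beta+q(t)}.$$

All these functions depend on finitely many indicators, so they lie in a finite-dimensional space. The scalar map $q\mapsto-\beta^2/(\beta+q)$ is increasing and 1-Lipschitz on $[0,1]$, which gives (3).

Equation (8) applies to the mover at time $t$ with $q=q(t)$. That mover could have chosen $o(s)$, and the mover at time $s$ could have chosen $a(t)$. Hence

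$$\langle a(t)-o(s),b(t)\rangle\le\beta^2(\xi+C/n),$$

$$-\langle a(t)-o(s),b(s)\rangle\le\beta^2(\gamma(s)+\xi+C/n).$$

So (4) holds with $g=\beta^2(\gamma+2\xi+2C/n)\ge0$.

By (2), the integrals $\int g$ of the $r$ rounds sum to at most $C'r\delta$. All but at most $\sqrt\delta\,r$ rounds thus have $\int g\le C'\sqrt\delta$. We may assume $C'\sqrt\delta\le\delta^{1/4}$. Otherwise $\delta$ is bounded below, and the trivial bound $R\le1/\beta$ suffices.

Consider such a round, and a provider $i$ that moved at time $t$. Apply (8) at times $t$ and $1$, and then Lemma 1 with $\Gamma=\delta^{1/4}$. At the end of the round,

$$R_i\le\xi+O(1/n)+\beta^{-2}\|b(1)-b(t)\|=O\big(1/\log(1/\delta)\big).\qquad\square$$

### Corollary 1 (Shares and aggregate predictions)

Let $q=K/n$. By (8), there is $e=R+O(1/n)$ such that $\langle a_h-a_{h_i},1/(\beta+q)\rangle\le e$ for all $h$ and $i$. The numbers $n\mu_i=\langle\beta+a_{h_i},1/(\beta+q)\rangle$ therefore differ from one another by at most $e$. Their average is 1.

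The objective $\mathbb E\log(\beta+\cdot)$ is continuous and strongly concave on the hull, so $q^*$ exists and is unique. Averaging over $i$ and passing to the hull gives $\langle q^*-q,1/(\beta+q)\rangle\le e$. Hence

$$0\le\mathbb E\log\frac{\beta+q^*}{\beta+q}\le e-\frac{\|q^*-q\|^2}{2(1+\beta)^2}.\qquad\square$$

### Theorem 4 (Lower bound for logit users)

**Groups and profiles.** A *group* of users is specified by a random function $P$. Given $P$, the bits $a_s=a_{h_s}$ for $s\in I$ are independent with means $P(s/n)$. This defines a distribution on the finite set $\{0,1\}^I$.

Let $\kappa_t$ be the sum of the bits in the window of step $t$. The *lag* of index $s$ is $\tau=(s-t)/n$, so $|\tau|\le r+1$. The group's *profile* at step $t$ is

$$U_t(\tau)=\mathbb E\big[P(t/n+\tau)\;n\,w(\kappa_t)\big].$$

For $s$ outside the window, the score $\mathbb E[a_s\,n\,w(\kappa_t)]$ equals $U_t(\tau)$. For $s$ inside, it is at most $U_t(\tau)$, because $w$ is decreasing.

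Suppose we combine groups with total weight $Z$, and let $T_t$ be the weighted sum of their profiles. By (1), the mover $i$ at step $t$ satisfies

$$n\big(\mu(h_t\mid h_{-i})-\mu(h_s\mid h_{-i})\big)\ge\frac{T_t(0)-T_t(\tau)}Z.\tag{9}$$

We state profiles up to additive terms that do not depend on $\tau$. Put $f(x)=1/(\beta+\frac12+x)$.

**Helpful claim 1 (Waves).** *There is $\theta_0>0$ such that the following holds for $n\ge n_0$, $0<\theta\le\theta_0$ and integers $1\le k\le n/4$. With $\nu=2\pi k-2\theta$, some group has profile $e\cos(\nu\tau-\theta)$, where $e\ge c\theta/k$ does not depend on $t$.*

*Proof.* Take $P(\sigma)=\frac12+\frac12\cos(\nu\sigma+\phi)$ with a uniform phase $\phi$. The phase at the center of the window, $\varphi=\nu(t/n-\frac12)+\phi$, is also uniform. Let $X=(\kappa_t-\frac{n-1}2)/n$. Summing the cosines over the window gives

$$\mathbb E[X\mid\varphi]=(-1)^{k+1}\frac d{2n}\cos\varphi,\qquad d=\cos\theta+\sin\theta\cot\frac\nu{2n}.$$

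Since $0<\nu/(2n)\le\pi/4$, we have $d\ge1/2$ and $c\theta/k\le d/n\le C(\theta+1/n)$. The fourth-moment bound for sums of independent bits gives $\mathbb E|X|^3=O((d/n)^3+n^{-3/2})$.

Write $n\,w(\kappa_t)=f_n(X)$, using the rational formula in (1). On the interval spanned by the values of $X$, we have $f_n'''=O(1)$. Also $f_n'(0)=f'(0)+O(1/n)\le-c$.

Replacing $\varphi$ by $-\varphi$ preserves the conditional law of $X$, so $\mathbb E[f_n(X)\sin\varphi]=0$. Replacing $\varphi$ by $\varphi+\pi$ negates $X$ in law, so only the odd part of $f_n$ contributes to $\mathbb E[f_n(X)\cos\varphi]$. Thus

$$\mathbb E[f_n(X)\cos\varphi]=(-1)^k|f_n'(0)|\frac d{4n}+O(\mathbb E|X|^3).$$

The relative error is $O(\theta^2+n^{-1/2})$, which is below $1/2$ for suitable $\theta_0$ and $n_0$. The profile is this expectation times $\frac12\cos(\nu(\tau+\frac12))=\frac12(-1)^k\cos(\nu\tau-\theta)$. $\square$

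A single wave peaks slightly ahead of lag zero. The next claim corrects this down to lags of order $1/M$.

**Helpful claim 2 (Harmonics).** *Let $M\ge4$ be an integer and $\eta=1/(4H_M)$. Let $0<\theta\le\eta/40$ with $\pi/\theta$ an integer. Set $c_{k+1}=\eta/k^2$ for $1\le k\le M$, and $c_1=1-\sum_{k\ge2}c_k$. Define*

$$\Psi(\tau)=\sum_{k=1}^{M+1}c_k\cos(\nu_k\tau-\theta),\qquad\nu_k=2\pi k-2\theta .$$

*Write $\tau=j+x$ with $j\in\mathbb Z$ and $|x|\le1/2$. Then:*

1. *$\Psi(0)-\Psi(\tau)\ge\eta|x|/4$ if $x=0$ or $|x|\ge1/(8M)$. For every $x$, $\Psi(0)-\Psi(\tau)\ge\eta|x|/4-\eta/(16M)$.*
2. *$\Psi(0)-\Psi(\tau)\ge1/2$ for $\tau\in[-3/4,-1/4]$.*
3. *$0<\Psi'(0)\le3\pi\theta$, and $\Psi''(\tau)\le-\eta M$ for $|\tau|\le1/(8M)$.*

*Proof.* Note that $c_1\ge3/4$ and $\sum_kkc_k\le1+2\eta H_M=3/2$. Put $Y=\sum_kc_ke^{i\nu_kx}$ and $\psi=(2j+1)\theta$. Then $\Psi(\tau)=\operatorname{Re}(Ye^{-i\psi})$ and $|1-Y|\le3\pi|x|$.

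Let $d=|1-e^{i\theta}|\le\theta$. Since $\pi/\theta$ is an integer, $|1-e^{i\psi}|\ge d$. The triangle inequality gives $|Y-e^{i\psi}|^2\ge d^2-2d|1-Y|$. Therefore

$$2\big(\Psi(0)-\Psi(\tau)\big)=1-|Y|^2+|Y-e^{i\psi}|^2-d^2\ \ge\ 1-|Y|^2-\frac{\eta|x|}2 .$$

For $x\ne0$, we also have

$$1-|Y|^2=\sum_{k,l}c_kc_l\big(1-\cos2\pi(k-l)x\big)\ge\eta\sum_{k=1}^M\frac{2\sin^2\pi kx}{k^2}\ge\eta\min\{8Mx^2,\,2|x|\}.$$

The first inequality keeps the pairs that contain the index 1. The second holds because each term with $k\le1/(2|x|)$ is at least $8x^2$. The right side is at least $\eta|x|$ when $|x|\ge1/(8M)$. For smaller $|x|$, use $|Y|\le1$. This proves item 1.

On $[-3/4,-1/4]$ we have $\cos(\nu_1\tau-\theta)\le\cos2\pi\tau+\theta/2\le\theta/2$. So $\Psi(\tau)\le1/4+\theta/2$, while $\Psi(0)=\cos\theta$. This proves item 2.

Finally, $\Psi'(0)=\sin\theta\sum_kc_k\nu_k$. For $|\tau|\le1/(8M)$, all angles $\nu_k\tau-\theta$ lie in $[-\pi/3,\pi/3]$. Since $\sum_kc_k\nu_k^2\ge4\pi^2\eta M$, item 3 follows. $\square$

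When $n$ is much larger than $r$, two more ingredients are needed. The first uses the curvature of $f$ to cancel the slope $\Psi'(0)$.

**Helpful claim 3 (A negative slope).** *For $n\ge n_0$, some group has a profile $\Pi$, independent of $t$, such that $\Pi'(0)\le-c$, $|\Pi'|,|\Pi''|\le C$, and $\Pi(j)\le\Pi(0)+Cn^{-1/2}$ for all integers $j$.*

*Proof.* Let $\vartheta$ be a small constant with $\pi/\vartheta$ an integer. With independent uniform phases $\phi_1,\phi_2$, take

$$P(\sigma)=\tfrac12+\vartheta^{3/4}\cos(2\vartheta\sigma+\phi_1)+\tfrac18\cos\big((2\pi-2\vartheta)\sigma+\phi_2\big)+\tfrac18\sin(2\pi\sigma+\phi_1+\phi_2).$$

Let $\varphi_1,\varphi_2$ be the phases of the two cosines at the center of the window. They are independent and uniform, and the sine has phase $\varphi_1+\varphi_2$ there. So the profile is a combination of sines and cosines of the three frequencies, with coefficients independent of $t$.

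The integral of $P$ over $[t/n-1,t/n]$ is $\frac12+x_1\cos\varphi_1+x_2\cos\varphi_2$, where

$$x_1=\vartheta^{3/4}\,\frac{\sin\vartheta}\vartheta,\qquad x_2=\frac{\sin\vartheta}{8(\pi-\vartheta)}.$$

Given the phases, $\kappa_t/n$ has this mean up to $O(1/n)$, and variance $O(1/n)$. Replacing $n\,w(\kappa_t)$ by $F=f(x_1\cos\varphi_1+x_2\cos\varphi_2)$ thus changes each coefficient by $O(n^{-1/2})$.

The function $F$ is even in each phase. Integration by parts gives

$$\mathbb E[F\cos\varphi_l]=x_l\,\mathbb E[f'\sin^2\varphi_l],\qquad\mathbb E[F\cos\varphi_1\cos\varphi_2]=x_1x_2\,\mathbb E[f''\sin^2\varphi_1\sin^2\varphi_2].$$

Both $-f'$ and $f''$ lie between positive constants on $[-\frac12,\frac12]$. After the replacement, the profile is therefore

$$-e_1\cos(2\vartheta\tau+\vartheta)+e_2\cos\big((2\pi-2\vartheta)\tau-\vartheta\big)-e_3\sin2\pi\tau,$$

with positive coefficients $e_1=\Theta(\vartheta^{3/2})$, $e_2=\Theta(\vartheta)$ and $e_3=\Theta(\vartheta^{7/4})$.

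Its derivative at zero is $O(\vartheta^2)-2\pi e_3$. Its value at an integer $j$ is $(e_2-e_1)\cos((2j+1)\vartheta)$. For small fixed $\vartheta$, the derivative is negative and the integer values are maximized at $j=0$. Restoring the $O(n^{-1/2})$ errors proves the claim. $\square$

The second ingredient separates the current round from all other rounds.

**Helpful claim 4 (A clock).** *For sufficiently large $r$ and $n\ge r^{12}$, there are groups of total weight $O(1)$ whose combined profile $\Lambda_t$ satisfies:*

- *$|\Lambda_t'|,|\Lambda_t''|\le C$ on $[-r-1,r+1]$;*
- *$\Lambda_t'(0)=\lambda+O(1/n)$, where $\lambda\in[0,C]$ does not depend on $t$;*
- *$\Lambda_t(0)-\Lambda_t(j)\ge cr^{-5}$ for all integers $0<|j|\le r+1$.*

*Proof.* Apply Helpful claim 1 with $k=1$ and angle $1/r$. With weight $O(1)$, it gives the profile $r^{-1}\cos((2\pi-2/r)\tau-1/r)$. At an integer $j$, this equals $r^{-1}\cos((2j+1)/r)$. The values at $0$ and $-1$ coincide, and the other values in the stated range are lower by at least $r^{-3}$.

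Put $\zeta=r^{-5}$, and add with weight 1 the group $P(\sigma)=(\beta+\frac12)e^{\zeta\sigma}-\beta$. For large $r$, this function takes values in $[0,1]$ on $[-1,r]$. We have

$$\beta+\mathbb E\kappa_t/n=(\beta+\tfrac12)\,e^{\zeta t/n}\,\frac{1-e^{-\zeta}}\zeta+O(1/n).$$

The variance of $\kappa_t/n$ is $O(1/n)$. By (2) and a second-order Taylor expansion, $\mathbb E[n\,w(\kappa_t)]$ is the reciprocal of the displayed quantity up to $O(1/n)$.

The profile of this group is thus $b_te^{\zeta\tau}$, with $b_t=\zeta/(1-e^{-\zeta})+O(1/n)$. It favors lag $0$ over lag $-1$ by $\Omega(r^{-5})$, and varies by only $O(r^{-4})$ over the whole range. The sum of the two profiles has all three properties. $\square$

**Completing the proof.** A longer run contains a shorter one, so we may assume that $r$ exceeds a large constant. Set

$$M=\begin{cases}\lfloor n/4\rfloor-1&\text{if }n<r^{12},\\ r^6&\text{if }n\ge r^{12}.\end{cases}$$

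Let $\eta=1/(4H_M)$ and $\theta=\pi/\lceil C_1/\eta\rceil$. Here $C_1$ is a large constant, chosen before the lower bounds on $r$ and $n$. In both cases, $\theta=\Theta(1/\log\min\{n,r\})$.

By Helpful claim 1, waves of total weight at most $\sum_kkc_k/(c\theta)=O(1/\theta)$ realize the profile $\Psi$.

*Case 1: $n<r^{12}$.* Use only these waves, so that $T_t=\Psi$. Every index $s\not\equiv t\pmod n$ has $|x|\ge1/n\ge1/(8M)$. By (9) and Helpful claim 2, such an $h_s$ is strictly worse than $h_t$, and no $h_s$ is better. Lemma 2 makes the run strict, with an arbitrarily small effect on regrets.

*Case 2: $n\ge r^{12}$.* Add the other groups to obtain

$$T_t=\Psi+\theta\Lambda_t+\alpha\Pi,\qquad\alpha=\frac{\Psi'(0)+\theta\lambda}{|\Pi'(0)|}=O(\theta).$$

Then $T_t'(0)=O(\theta/n)$, and the first two derivatives of $T_t-\Psi$ are $O(\theta)$. The constants here do not depend on $C_1$. We can therefore choose $C_1$ so that $|T_t'(0)|\le1/n$ and these two derivatives are at most $\eta/8$ in absolute value.

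Consider a nonzero lag $\tau=j+x$, so that $|\tau|\ge1/n$.

- If $|\tau|\le1/(8M)$, then $T_t''\le-\eta M+1\le-4$ between $0$ and $\tau$. Hence $T_t(0)-T_t(\tau)\ge2\tau^2-|\tau|/n>0$.
- If $j=0$ and $|x|\ge1/(8M)$, then $T_t(0)-T_t(\tau)\ge\eta|x|/8>0$.
- If $j\ne0$, then for large $r$, Helpful claims 2–4 give
$$T_t(0)-T_t(\tau)\ge\frac{\eta|x|}8-\frac\eta{16M}+c\theta r^{-5}-C\theta n^{-1/2}\ge\theta\big(cr^{-5}-O(r^{-6})\big)>0 .$$

By (9), the run is strict.

*Regret.* In both cases $Z=O(1/\theta)$, and $T_t(0)-T_t(\tau)\ge1/4$ on $[-3/4,-1/4]$. After step $t$, at least $n/3$ providers hold a classifier whose lag lies in this interval. On every user, the number of correct competitors of such a provider differs from $\kappa_t$ by at most 1. By (2) and (9), switching to $h_t$ shows that

$$R_i\ge\frac1{4Z}-O(1/n)=\Omega(\theta).\qquad\square$$

### Proposition 1 (Different classes and random movers)

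**(a)** Use one wave with $k=1$ and a small constant angle $\theta=\pi/m$, where $m$ is an integer. We may assume $r\ge m$. Restrict provider $i$ to the classifiers $h_s$ with $s\equiv i\pmod n$. The mover can then choose only integer lags $j$. Their scores $e\cos((2j+1)\theta)$ are maximized at $j=0$, so the script is a round-robin run.

After step $t$, consider a provider whose lag $\tau$ lies in $[-3/4,-1/4]$. Its score is at most $e\theta/2+O(1/n)$. Its class contains the lags $\tau+j$ for at least $m$ consecutive integers $j$. Their phases are spaced by $2\theta$, so one lies within $\theta$ of zero modulo $2\pi$. That lag has $j\neq0$ and hence lies outside the window. Its score is at least $e\cos\theta-O(1/n)$. Since $e\ge c\theta$, the regret is at least a positive constant.

**(b)** In a state with average regret $\bar R$, the next move raises $\Phi$ by $\bar R/n$ in expectation. Sum over $rn$ steps and use $0\le\Phi\le1/\beta$. $\square$

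## Appendix B. Additional theoretical results

The upper bound is not specific to classification.

**Proposition 2.** *Consider a finite symmetric congestion game with $n\ge2$ players, in which each strategy uses at most $d$ resources. Suppose resource $e$ costs $\ell_e(k/n)$ under load $k$, where $\ell_e:[0,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz. Let $r\ge2$ and $\delta=1/\min\{n,r\}$. In any $r$ rounds of best responses, all but at most $\sqrt\delta\,r$ rounds end in a state where no player can reduce its cost by more than $C(d,\Lambda)/\log(1/\delta)$.*

*Proof.* Within a round, let $a(t)$ and $o(t)$ be the incidence vectors of the mover's new and old strategies, divided by $\sqrt d$. Let $q(t)$ interpolate the load vector divided by $n\sqrt d$. Put $b_e=\ell_e(\sqrt d\,q_e)/(\Lambda\sqrt d)$. Each $b_e$ is a nondecreasing 1-Lipschitz function of $q_e$, so (3) holds.

A strategy with normalized incidence vector $a$ costs the mover $\Lambda d\,\langle a,b(t)\rangle$, up to an error of at most $\Lambda d/n$. The two comparisons in the proof of Theorem 3 then give (4) with $g=\gamma/(\Lambda d)+4/n$, where $\gamma$ is the mover's cost reduction.

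Rosenthal's potential lies in $[0,nd]$, so the integrals $\int g$ sum over the rounds to at most $1/\Lambda+4r/n$. Markov's inequality and Lemma 1 finish the proof exactly as in Theorem 3. $\square$
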